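\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jh}{\hat{\mathcal{J}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}

\title{A Simple Proof of the Dimension-Free Rate for Sparse\\ Distribution Estimation under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of an $s$-sparse distribution on $d$ symbols from $n$ samples, each compressed to $b$ bits. Chen, Kairouz and \"Ozg\"ur proved that above a sample-size threshold the minimax squared error is $\Theta(\max(\frac{s}{n2^b},\frac1n))$, whatever the value of $d$. Their proof uses three non-interactive schemes, one of which relies on list recovery of Reed--Solomon codes, and a fourth scheme for the interactive setting.

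We obtain these results from a single scheme, analyzed by one variance computation and two union bounds. The scheme is non-interactive, does not know $s$, and decodes in worst-case time $O(n2^b+s^4)$. It needs only $n=\Omega(s^2\log^2 d/\min(s,2^b))$ samples. This condition is implied by each of the four earlier ones, and it lowers the non-interactive dependence on the sparsity from $s^4$ to $s^2$.
\end{abstract}

\section{Introduction}

Suppose that $n$ clients each hold one sample from an unknown distribution $p$ on $d$ symbols, and that each may send $b$ bits to a server. For small $b$, the best squared $\ell_2$ error is of order $\frac{d}{n2^b}$ \cite{HMOW,HOW,BHO}. If $p$ is supported on $s$ unknown symbols, the factor $d$ can be reduced to $s\log(d/s)$ \cite{AKLS}. Chen, Kairouz and \"Ozg\"ur \cite{CKO} discovered that the logarithm disappears once $n$ passes a threshold $n^*(s,d,b)$. From that point on, not knowing the support costs only a constant factor.

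Their proof first \emph{localizes} the support and then estimates the probabilities of the symbols found. The localization step has to return at most $s$ symbols that, with high probability, include every symbol of non-negligible mass. Three constructions meet this requirement in different regimes: grouping the whole alphabet, searching over all $\binom ds$ supports, and Kautz--Singleton matrices decoded by the Guruswami--Sudan algorithm. A fourth construction uses interaction to lower the threshold.

\paragraph{Our contributions} We replace the four constructions by one (Table~\ref{tbl}). The simplification comes from asking less of localization. A list of $O(s)$ symbols is short enough, and omitting symbol $j$ costs only $p_j^2$. It therefore suffices to omit each $j$ with probability $O(e^{-rp_j})$, for a suitable $r$, because
\[
\sum_{j:\,p_j>0}p_j^2e^{-rp_j}\le \frac{s}{r^2}.
\]
For small $b$, the right side is the desired rate when $r\approx\sqrt{n2^b}$. A majority vote over $O(\log d)$ random hash functions produces such a list, and this already gives the rate (Remark~\ref{rmk}). To get the decoding time as well, we hash prefixes of symbols and apply the estimator twice. The proof uses no coding theory and no result of \cite{CKO}.

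\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Sufficient sample size (order) & Localization decoder & Interactive\\
\hline
\cite{CKO}, A & $d^2\log^2 d/\min(d,2^b)$ & direct & no\\
\cite{CKO}, B & $s^4\log^2(d/s)/\kappa$ & exhaustive search & no\\
\cite{CKO}, C & $s^4\log^4 d\,(\log s+\log\log d)^2/\kappa$ & list recovery & no\\
\cite{CKO}, D & $s^2\log^2 d\,(\log s+\log\log d)^2/\kappa$ & tree search & yes\\
\hline
This paper & $s^2\log^2 d/\kappa$ & tree search & no\\
\hline
\end{tabular}
\caption{Schemes attaining the dimension-free rate. Here $\kappa=\min(s,2^b)$.}\label{tbl}
\end{table}

\paragraph{Notation and setup} Let $d\ge2$, $1\le s\le d$ and $b\ge1$ be integers. Let $\mathcal P_{s,d}$ be the set of distributions on $[d]$ with at most $s$ nonzero entries. The samples $X_1,\dots,X_n$ are i.i.d.\ from $p\in\mathcal P_{s,d}$, and client $i$ passes $X_i$ through a channel with $2^b$ outputs. In a non-interactive scheme the channel is determined by shared randomness. In a sequentially interactive scheme it may also depend on earlier messages. We write $r_{\mathsf{non\text{-}int}}(\ell_2,n,b)$ and $r_{\mathsf{seq}}(\ell_2,n,b)$ for the minimax values of $\E\|\hat p-p\|_2^2$ over $\mathcal P_{s,d}$ in the two models. The $\ell_1$ risks are defined likewise from $\E\|\hat p-p\|_1$. Throughout,
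\[
k=2^b-1,\qquad \kappa=\min(s,2^b),\qquad \rho=\frac{s}{n\kappa}=\max\Big(\frac{s}{n2^b},\frac1n\Big),
\]
$\log$ has base $2$, and implied constants are absolute. As in the estimation stage of \cite{CKO}, a \emph{hash function} is a uniformly random function supplied by the shared randomness. All hash functions are independent. An arithmetic operation, a table lookup and a hash evaluation each take unit time.

\paragraph{Related works} The two-stage architecture, with a list of $O(s)$ candidates followed by a hashing estimator, is due to Acharya, Kairouz, Liu and Sun \cite{AKLS}. Assigning each client a block of $2^b-1$ values is the grouping idea of \cite{HMOW}. From \cite{CKO} we take the observation that a group of clients can simulate group tests. That paper also searches a prefix tree, but interactively. A later scheme of the same authors \cite{CKO2} recovers the rate with interaction and a threshold polynomial in $d$.

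Our decoder is assembled from familiar parts. It is a Bloom filter \cite{Bloom} with a threshold rule, as in noisy group testing \cite{CCJS}. Hashing the levels of a prefix tree comes from heavy-hitter sketches \cite{CM,LNNT} and was brought to group testing in \cite{CN,PS}. Closest to our tree is the work of Price, Scarlett and Tan \cite{PST}, who use majority votes against noise and also outline a non-binary variant. The union bound on the list size is of the kind used for list-disjunct matrices \cite{INR}, and estimating a residual with fresh hash functions is standard in sparse recovery \cite{GLPS}. What we add is the analysis showing that these parts give the dimension-free rate, with the hash range chosen from $n$ and the list size chosen from the data.

\paragraph{Organization} Section~\ref{sec:results} states the results. Section~\ref{sec:two} describes the estimation stage and reduces the main theorem to a localization guarantee, which Section~\ref{sec:loc} supplies. Section~\ref{sec:end} lists open problems. The two lemmas and the lower bound are proved in Appendix~\ref{app}.

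\section{Main Results}\label{sec:results}

All of the upper bounds follow from one statement.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a non-interactive scheme, depending only on $(n,d,b)$, with the following property. For every $s$ such that
\begin{equation}\label{eq:threshold}
n\ge C\,\frac{s^2\log^2 d}{\min(s,2^b)}
\end{equation}
and every $p\in\mathcal P_{s,d}$, we have $\E\|\hat p-p\|_2^2=O(\rho)$ and $\E\|\hat p-p\|_1=O(\sqrt{s\rho})$. The decoding time is $O(n2^b+s^4)$ with probability one.
\end{theorem}

The matching lower bound is the classical one for a known support \cite{HOW,BHO,ACLST}. It is quoted in \cite{CKO}, and we include a short proof for completeness.

\begin{proposition}\label{prop:lower}
If $s\ge2$ and $n\kappa\ge s^2$, then $r_{\mathsf{seq}}(\ell_2,n,b)=\Omega(\rho)$ and $r_{\mathsf{seq}}(\ell_1,n,b)=\Omega(\sqrt{s\rho})$.
\end{proposition}

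Together they give both parts of the main theorem of \cite{CKO}, as well as its interactive counterpart.

\begin{corollary}[Theorems 1 and 2 of \cite{CKO}]\label{cor}
Let $s\ge2$, and let $n$ be at least a large enough constant times any one of the sample sizes A--D in Table~\ref{tbl}.\footnote{As usual, $\log(d/s)$ is read as $1$ when $d<2s$. Some convention is needed, since otherwise B vanishes at $s=d$. The literal reading for $s<d<2s$ is also covered. It gives $n\kappa\ge Cs^2$, which is all that Proposition~\ref{prop:lower} and Section~\ref{sec:two} use, and one can skip localization by taking $\Jh=[d]$.} Then
\[
r_{\mathsf{non\text{-}int}}(\ell_2,n,b)=\Theta\Big(\max\Big(\frac{s}{n2^b},\frac1n\Big)\Big),\qquad
r_{\mathsf{non\text{-}int}}(\ell_1,n,b)=\Theta\Big(\max\Big(\frac{s}{\sqrt{n2^b}},\sqrt{\frac sn}\Big)\Big),
\]
and the same holds for $r_{\mathsf{seq}}$. A non-interactive scheme based on group testing attains these rates without knowing $s$, with decoding time $O(n2^b+\mathsf{poly}(s,\log d))$.
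\end{corollary}

\begin{proof}
It suffices to check that each of A--D is at least $s^2\log^2d/\kappa$. This is clear for C and D. For A, it holds because $x^2/\min(x,2^b)$ increases with $x$. For B, put $\lambda=\max(1,\log(d/s))$. Then $s\lambda\ge\lambda+(s-1)\ge\log(d/s)+\log s=\log d$.
\end{proof}

\section{A Two-stage Decoding Algorithm}\label{sec:two}

From now on we assume \eqref{eq:threshold} with $C$ large. For $\J\subseteq[d]$, let $\beta(\J)=\sum_{j\notin\J}p_j^2$. In Section~\ref{sec:loc}, the server uses at most $n/2$ clients and time $O(n2^b)$ to find a set $\Jh\subseteq[d]$ such that
\begin{equation}\label{eq:goal}
|\Jh|\le4s\quad\text{always},\qquad\text{and}\qquad \E\,\beta(\Jh)=O(\rho).
\end{equation}
The other clients are used for the following \emph{refinement step}. Given a set $\J$ and a vector $v$ supported on $\J$, it produces a new estimate $v'$ supported on $\J$.

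\paragraph{Encoding} Take $T$ batches of $w$ clients. Batch $\tau$ has a hash function $g_\tau:[d]\to\{0,\dots,k\}$, and each of its clients sends $g_\tau(X_i)$. The messages do not depend on $\J$ or $v$, so no interaction is needed.

\paragraph{Decoding} Let $\pi_\tau$ be the empirical distribution of the samples in batch $\tau$. Let $\phi_\tau(j,x)$ equal $1$ if $g_\tau(j)=g_\tau(x)$ and $-1/k$ otherwise. The server sets $v'_j=0$ for $j\notin\J$, and
\begin{equation}\label{eq:update}
v'_j=v_j+\frac1T\sum_{\tau=1}^T\sum_{x\in[d]}\phi_\tau(j,x)\big(\pi_\tau(x)-v_x\big)\qquad\text{for } j\in\J.
\end{equation}
To compute this, it tabulates $c_\tau(y)$, the fraction of messages in batch $\tau$ equal to $y$ minus the sum of the entries of $v$ hashed to $y$. The inner sum in \eqref{eq:update} equals $\frac1k\big((k+1)c_\tau(g_\tau(j))-\sum_yc_\tau(y)\big)$. The step therefore takes time $O(T(w+k+|\J|))$.

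\begin{lemma}\label{lem:refine}
For fixed $\J$ and $v$,
\[
\E\|v'-p\|_2^2\le\beta(\J)+\frac{1+|\J|/k}{Tw}+\frac{|\J|}{kT}\,\|v-p\|_2^2 .
\]
\end{lemma}

With $v=0$ and $w=1$ this is the estimator of \cite{AKLS}, which has the right error but takes time of order $ns$. To save time, we choose $T=\lceil n^{3/4}\rceil$ and $w=\lfloor n/(4T)\rfloor$, so that $n/8\le Tw\le n/4$. Starting from $v=0$, we run the step twice on $\Jh$, with separate clients and hash functions. The second output is $\hat p$.

Put $\varepsilon=(1+4s/k)/(Tw)=O(\rho)$ and $\gamma=4s/(kT)$. Since $\|p\|_2\le1$, two applications of Lemma~\ref{lem:refine} give
\[
\E\|\hat p-p\|_2^2\le(1+\gamma)\big(\E\,\beta(\Jh)+\varepsilon\big)+\gamma^2 .
\]
By \eqref{eq:threshold} we have $s\le\sqrt{nk}$, and hence
\[
\gamma^2\le\frac{16s^2}{k^2n^{3/2}}\le\frac{16s}{nk}\le16 .
\]
So the squared error is $O(\rho)$. The vector $\hat p-p$ has at most $5s$ nonzero entries, so Cauchy--Schwarz gives $\E\|\hat p-p\|_1=O(\sqrt{s\rho})$. The time is $O(nk+n^{3/4}s)$, and $n^{3/4}s\le\max(n,s^4)$. To prove Theorem~\ref{thm:main}, it remains to achieve \eqref{eq:goal} without knowing $s$.

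\section{Non-interactive Localization: A Hashed Prefix Tree}\label{sec:loc}

\paragraph{Sketch of the scheme} We hash the symbols to $m$ values, let $r$ clients watch each value, and \emph{mark} the values that they see. These are group tests with no false positives, so at most $s$ values are ever marked. A symbol outside the support hits a marked value with probability at most $s/m$. A symbol $j$ in the support fails to do so with probability at most $e^{-rp_j}$. A majority vote over several hash functions separates the two cases. To avoid voting on all $d$ symbols, the server votes on their prefixes, one level at a time.

\paragraph{Parameters} Let
\[
K=\lceil\log\log d\rceil+2,\qquad B=2^K,\qquad D=\lceil(\log d)/K\rceil,\qquad R=2KD .
\]
We identify the symbols with distinct words in $[B]^D$ and write $x_{\le t}$ for the prefix of $x$ of length $t$. Each of the $D$ levels will have $2K$ hash functions, for a total of $R$. Note that $D\le B$ and $R\le2B\le16\log d$. Thus \eqref{eq:threshold} gives $\sqrt{nk}\ge2000sR$ and $n\ge16sR^2$. Next let
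\[
G=\big\lceil\sqrt{n/k}\,/R\big\rceil,\qquad m=Gk,\qquad r=\lfloor n/(2RG)\rfloor .
\]
None of these parameters depends on $s$. Since $RG\le\sqrt{n/k}+R\le n/2$, we have $1/r\le4RG/n\le4/\sqrt{nk}+4R/n$. Therefore
\begin{equation}\label{eq:params}
m\ge\frac{\sqrt{nk}}{R}\ge2000s
\qquad\text{and}\qquad
\frac{s}{r^2}\le\frac{32s}{nk}+\frac2n=O(\rho).
\end{equation}

\paragraph{Encoding} For each $t\in[D]$ and $a\in[2K]$, take a hash function $h_{t,a}:[B]^t\to[m]$. Split its range into $G$ blocks of $k$ values, and give each block its own $r$ clients. This uses $RGr\le n/2$ clients. A client sends the position of $h_{t,a}((X_i)_{\le t})$ in its block, or $0$ if that value lies outside the block. There are $k+1=2^b$ possible messages.

\paragraph{Decoding} Let $\M_{t,a}\subseteq[m]$ be the set of values reported for $h_{t,a}$, which we call marked. Each marked value comes from a symbol in the support, so
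\[
\hat s:=\max\Big(1,\ \max_{t,a}|\M_{t,a}|\Big)\le s .
\]
Let $\J_0$ consist of the empty word, and for $t\in[D]$ define
\[
\J_t=\big\{\sigma\in\J_{t-1}\times[B]\ :\ h_{t,a}(\sigma)\in\M_{t,a}\text{ for at least $K$ indices }a\in[2K]\big\}.
\]
The server computes these lists in order. If one of them has more than $4\hat s$ words, it \emph{aborts} and returns $\Jh=\emptyset$. Otherwise it returns $\Jh=\J_D\cap[d]$. In the analysis, all the lists $\J_t$ are defined whether or not the server aborts.

By construction $|\Jh|\le4s$. The table of marks has $Rm\le nk$ entries, and the search makes at most $4sBR=O(s\log^2d)=O(n)$ lookups. So the time is $O(n2^b)$.

\begin{lemma}\label{lem:loc}
The scheme above satisfies
\begin{enumerate}
\item[(a)] $\Pr\{j\notin\J_D\}\le8e^{-rp_j}$ for every $j\in[d]$;
\item[(b)] $\Pr\{\text{the server aborts}\}=O(1/(nk))$.
\end{enumerate}
\end{lemma}

Combining Lemma~\ref{lem:loc} with \eqref{eq:params} and the inequality $x^2e^{-x}\le1$ for $x\ge0$, we get
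\[
\E\,\beta(\Jh)\le\sum_{j:\,p_j>0}8p_j^2e^{-rp_j}+\Pr\{\text{the server aborts}\}\le\frac{8s}{r^2}+O\Big(\frac1{nk}\Big)=O(\rho).
\]
This establishes \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rmk}
The tree, the abort rule, Lemma~\ref{lem:loc}(b) and the second refinement step serve only the running time. For the rates alone, take $K=\lceil\log d\rceil$, so that $D=1$, and return $\Jh=\J_1\cap[d]$. Then \eqref{eq:params} and Lemma~\ref{lem:loc}(a) are unchanged. The hash values of a symbol outside the support are independent of the marks, so it is kept with probability at most $\binom{2K}{K}(s/m)^K\le1/d$. Hence $\E|\Jh|\le s+1$, and one application of Lemma~\ref{lem:refine} with $v=0$, $w=1$ and $T=\lfloor n/2\rfloor$ gives squared error $O(\rho)$. The $\ell_1$ bound again follows by Cauchy--Schwarz.
\end{remark}

\section{Concluding Remarks and Open Problems}\label{sec:end}

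One hashing scheme gives the dimension-free rate in all the regimes of \cite{CKO}, together with adaptivity to $s$ and fast decoding. For non-interactive schemes, \cite{CKO} deduces $n^*(s,d,b)=\Omega(s^2\log(d/s)/2^b)$ from \cite{AKLS}, conjectures that this bound is tight, and leaves a gap between $s^2$ and $s^4$. For $2^b\le s$, Theorem~\ref{thm:main} reduces the gap to logarithmic factors. We have not determined the correct power of the logarithm.

Both of our stages use shared randomness, whereas the localization stages of schemes A, C and D are deterministic. The question raised in \cite{CKO}, whether private randomness suffices without interaction, is not settled here. We have also not treated that paper's extensions to distribution-free data and approximately sparse distributions.

\appendix
\section{Deferred Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:refine}}
Fix $j\in\J$. Since $\phi_\tau(j,j)=1$, the error $v'_j-p_j$ is the average of the $T$ independent variables
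\[
\xi_\tau=\big(\pi_\tau(j)-p_j\big)+\sum_{x\ne j}\phi_\tau(j,x)\big(\pi_\tau(x)-v_x\big).
\]
Given $\pi_\tau$ and $g_\tau(j)$, the variables $\phi_\tau(j,x)$ with $x\neq j$ are independent, with mean $0$ and variance $1/k$. Hence $\E\xi_\tau=0$ and
\[
\E\xi_\tau^2\le\frac{p_j}{w}+\frac1k\,\E\|\pi_\tau-v\|_2^2\le\frac{p_j}{w}+\frac1k\Big(\frac1w+\|p-v\|_2^2\Big).
\]
Divide by $T$ and sum over $j\in\J$. The coordinates outside $\J$ contribute $\beta(\J)$.\qed

\subsection*{Proof of Lemma~\ref{lem:loc}}
(a) Condition on the hash functions and put $\delta=e^{-rp_j}$. The value $h_{t,a}(j_{\le t})$ is marked if one of the $r$ clients of its block observes $j$. So it is unmarked with probability at most $(1-p_j)^r\le\delta$. These events are independent for different $a$, since they involve different clients. If $j\notin\J_D$, then at some level at least $K$ of the $2K$ values are unmarked. As $D\le2^K$,
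\[
\Pr\{j\notin\J_D\}\le D\binom{2K}{K}\delta^K\le(8\delta)^K .
\]
This is at most $8\delta$ when $8\delta\le1$, and otherwise there is nothing to prove.

\medskip\noindent
(b) For $t\in[D]$ and $u\in[s]$, let $\mathcal E_{t,u}$ be the event that $\hat s=u$ and $|\J_{t-1}|\le4u<|\J_t|$. If the server aborts, one of these events occurs. On $\mathcal E_{t,u}$, enlarging the marked sets shows that
\begin{quote}
there are $4u$ distinct words in $\J_{t-1}\times[B]$ and sets $A_1,\dots,A_{2K}\subseteq[m]$ of size $u$ such that each of these words $\sigma$ has $h_{t,a}(\sigma)\in A_a$ for at least $K$ indices $a$.
\end{quote}
The list $\J_{t-1}$ depends only on the clients and hash functions of earlier levels, so it is independent of $h_{t,1},\dots,h_{t,2K}$. Condition on it, with $|\J_{t-1}|\le4u$. For fixed sets, each word has the stated property with probability at most $\binom{2K}{K}(u/m)^K\le(4u/m)^K$, independently of the other words. A union bound over the words and the sets gives
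\[
\Pr(\mathcal E_{t,u})\le\binom{4uB}{4u}\binom mu^{2K}\Big(\frac{4u}{m}\Big)^{4Ku}
\le\Big(4e\cdot\frac{em}{u}\cdot\frac{16u^2}{m^2}\Big)^{2Ku}
\le\Big(\frac{500u}{m}\Big)^{2Ku}.
\]
Here we used $\binom{4uB}{4u}\le(eB)^{4u}\le(4e)^{2Ku}$, which holds because $B=2^K$ and $K\ge2$. The last bound equals $(2000u/m)^{2Ku}B^{-4u}$, and $2000u/m\le1$ by \eqref{eq:params}. Summing over the $D\le B$ levels and over $u$, we obtain
\[
\Pr\{\text{the server aborts}\}\le B\sum_{u\ge1}\Big(\frac{2000u}{m}\Big)^2B^{-4u}=O\Big(\frac1{m^2B^2}\Big)=O\Big(\frac1{nk}\Big),
\]
since $2mB\ge mR\ge\sqrt{nk}$.\qed

\subsection*{Proof of Proposition~\ref{prop:lower}}
This is the standard Assouad argument; compare \cite{ACLST}. Let $q=\lfloor s/2\rfloor\ge s/3$ and $\eta=q/\sqrt{8n\kappa}\le1/2$. For $z\in\{\pm1\}^q$, define a distribution $p_z$ on $[2q]$ by
\[
p_z(2j-1)=\frac{1+\eta z_j}{2q},\qquad p_z(2j)=\frac{1-\eta z_j}{2q}.
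\]
Let $z^j$ be $z$ with coordinate $j$ flipped. Let $W$ be any channel from $[2q]$ to $2^b$ outputs, and write $Wp$ for its output distribution on input distribution $p$. Bounding the Kullback--Leibler divergence (in nats) by the $\chi^2$ divergence, and omitting outputs that never occur,
\begin{align*}
\sum_{j=1}^q\KL(Wp_z\,\|\,Wp_{z^j})
&\le\frac{\eta^2}{q^2}\sum_y\frac{\sum_j\big(W(y|2j-1)-W(y|2j)\big)^2}{\frac1{4q}\sum_xW(y|x)}\\
&\le\frac{4\eta^2}{q}\sum_y\max_xW(y|x)\le\frac{4\eta^2\kappa}{q}.
\end{align*}
The second step bounds the numerator by $\sum_xW(y|x)^2$. The third holds because $\sum_y\max_xW(y|x)$ is at most both $2^b$ and $2q$.

Now fix a sequentially interactive scheme, and let $P_z$ be the joint law of the shared randomness and the messages under $p_z$. By the chain rule, $\frac1q\sum_j\KL(P_z\|P_{z^j})\le4n\eta^2\kappa/q^2=\frac12$. Pinsker's and Jensen's inequalities then give $\frac1q\sum_j\TV(P_z,P_{z^j})\le\frac12$ for every $z$.

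Draw $z$ uniformly, and guess $z_j=1$ exactly when $\hat p_{2j-1}\ge\frac1{2q}$. Averaged over the pair $\{z,z^j\}$, this guess is wrong with probability at least $\frac12(1-\TV(P_z,P_{z^j}))$. So the expected number of wrong guesses is at least $q/4$. Each wrong guess forces an error of at least $\eta/(2q)$ in coordinate $2j-1$. Therefore
\[
\E\|\hat p-p_z\|_2^2\ge\frac{\eta^2}{16q}=\Omega(\rho)
\qquad\text{and}\qquad
\E\|\hat p-p_z\|_1\ge\frac\eta8=\Omega(\sqrt{s\rho}).
\]
The worst-case risks are at least these averages.\qed

\end{document}
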